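\documentclass[final,1p,times,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}
\title{Ghost tasking with a single task: a proof by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghost tasking, introduced by Moser, Albert and Ranftl, makes a linear system of
differential equations of full row rank parametrizable by appending at most two
unknown functions. Their proof rests on Stafford's two-generator theorem. We give
a direct proof of about one page that treats polynomial, rational and meromorphic
coefficients together. The appended column is chosen so that a certain finite
matrix has maximal rank. A dimension count and the commutation relations then
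produce a right inverse of the enlarged system. The proof shows that one ghost
task suffices, and that a random column of explicitly bounded degree works with
high probability. No theorem on the number of generators of a module is used. The
cyclicity of torsion modules over Weyl algebras, recently obtained by geometric
methods, is a consequence.
\end{abstract}

\begin{highlights}
\item The ghost tasking theorem follows from finite-dimensional linear algebra
\item One argument covers polynomial, rational and meromorphic coefficients
\item A single ghost task suffices, and its column can be drawn at random
\end{highlights}
\end{frontmatter}

\section{Introduction}
If the solutions of a linear system of differential equations are the image of a
matrix of differential operators, then applying that matrix to a Gaussian process
(GP) gives a prior that satisfies the system exactly. Many systems have no such
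parametrization. Moser, Albert and Ranftl \cite[Theorem~3.2]{MAR} showed how to
remove this obstacle for any system $R\xi=0$ of full row rank with polynomial,
rational or meromorphic coefficients. There is a matrix $\Lambda$ with at most two
columns such that $R\xi=\Lambda\xi_{GT}$ is parametrizable. The new unknowns
$\xi_{GT}$ are called ghost tasks, and setting them to zero gives back the
original system. The purpose of this paper is to prove this theorem by elementary
means.

\subsection{Related Work}
\label{sec:related}
Ghost tasking interpolates between the GP constructions of Raissi et al.\
\cite{Raissi} and Lange-Hegermann \cite{LH}. The proof in \cite{MAR} uses Serre
reduction \cite{BQ} to turn the problem into that of generating a torsion module.
Its substance is then Stafford's theorem that a finitely generated torsion module
over a Weyl algebra has two generators \cite[Theorem~3.7]{Stafford}. Stafford's
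argument, surveyed in \cite{Bellamy}, was made effective in \cite{HS,Leykin} and
carried over to further coefficient rings in \cite{CL,QR}.

Stafford conjectured that one generator is enough
\cite[Conjecture~3.8]{Stafford}. Albert, Moser and Philipp \cite{AMP} recently
proved this using characteristic varieties, with a formal verification in Lean. As
anticipated in \cite{MAR}, it follows that one ghost task suffices for polynomial
coefficients. We therefore claim no priority for the bound one.

The ingredients used below are classical. Lemma~\ref{lem:rank} is the basic
observation on spaces of matrices of bounded rank, found in Flanders
\cite{Flanders} and used for locally linearly dependent operators in \cite{BS}.
The idea of perturbing a generic or extremal candidate for a generator comes from
Kolchin's primitive element theorem \cite{Kolchin} and from the cyclic vector
lemma for ordinary differential equations \cite[II.1.3]{Deligne}.
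Lemma~\ref{lem:comm} is the usual proof that the Weyl algebra is simple
\cite[Chapter~2]{Coutinho}, with degrees recorded as in Bavula's filter dimension
\cite{Bavula}. Our dimension count is the standard estimate for the growth of a
torsion module. Gromov \cite[2.3.8]{Gromov} also uses a count of equations and
unknowns to invert generic underdetermined operators. Here $R$ is arbitrary and
only one column is at our disposal.

\subsection{Contribution}
The proof has three steps. (1)~We restrict the map $(y,a)\mapsto Ry-\Lambda a$ to
operators of bounded degree and choose $\Lambda$ so that its rank is maximal.
(2)~Counting dimensions gives a kernel element with $a\neq0$, and maximality
forces $Va$ into the image for every column $V$ of bounded degree. (3)~Commutators
turn $a$ into $1$ within the same degree bound, so the columns of $R$ and
$\Lambda$ generate every unit vector. This gives:
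\begin{enumerate}
\item a proof of the full ghost tasking theorem, with one ghost task, that does
not rely on Stafford's theorem or on his conjecture;
\item degree bounds for $\Lambda$ and for a right inverse, and a randomized choice
of $\Lambda$;
\item a short proof of the existence statement in Stafford's conjecture.
\end{enumerate}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:foundations}
contains the proof, and Section~\ref{sec:properties} its consequences.
Section~\ref{sec:discussion} compares it with the earlier proofs. Ordinary
differential operators with power series coefficients, which \cite{MAR} also
admits, are treated in \ref{app:series}.

\section{Background}
\label{sec:background}
\subsection{Differential operators and their degrees}
Let $K$ be a field of characteristic zero and let $n\geq1$. The ring $D$ is of one
of two kinds.
\begin{itemize}
\item[(P)] \emph{Polynomial coefficients.} $D$ is the Weyl algebra $A_n(K)$ with
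generators $x_1,\dots,x_n$, $\partial_1,\dots,\partial_n$. We put $\nu=2n$.
\item[(F)] \emph{A field of coefficients.} $K$ contains elements $x_1,\dots,x_n$
and carries commuting derivations $\partial/\partial x_i$, where
$\partial x_j/\partial x_i$ is $1$ for $i=j$ and $0$ otherwise. The ring
$D=K\langle\partial_1,\dots,\partial_n\rangle$ has commuting generators
$\partial_i$ with $\partial_ic-c\partial_i=\partial c/\partial x_i$ for $c\in K$.
We put $\nu=n$.
\end{itemize}
Case (F) includes rational functions, meromorphic functions on a connected open
set, and quotients of formal or convergent power series.

Every operator has a unique normal form
\[
a=\sum_{\alpha,\beta}\partial^\alpha x^\beta c_{\alpha\beta},
\qquad c_{\alpha\beta}\in K,
\]
where only $\beta=0$ is allowed in case (F). Its \emph{degree} is the largest
$|\alpha|+|\beta|$ that occurs. The operators of degree at most $j$ form a set
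$D_j$, and
\begin{equation}
D_iD_j\subseteq D_{i+j},\qquad \dim_KD_j=h(j):=\binom{j+\nu}{\nu}.
\end{equation}
Scalars from $K$ always act on the \emph{right}. With this convention, left
multiplication by a fixed operator is $K$-linear in both cases. We write $D^q$ and
$D_j^q$ for columns of length $q$, and $e_1,\dots,e_q$ for the unit columns.

\subsection{Systems and parametrizations}
A matrix $R\in D^{q\times p}$ presents the left module
$M=D^{1\times p}/(D^{1\times q}R)$. A module is \emph{stably free} if its direct
sum with some free module of finite rank is free of finite rank. A \emph{function
space} is a left $D$-module $\mathcal F$. A matrix $Q$ over $D$
\emph{parametrizes} $R$ over $\mathcal F$ if
$\ker_{\mathcal F}R=\im_{\mathcal F}Q$.

The matrix $R$ has \emph{full row rank} if $\lambda R=0$ implies $\lambda=0$ for
$\lambda\in D^{1\times q}$. We need the textbook fact that row rank equals column
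rank. In detail, $D$ is a left and right Noetherian domain, so it lies in a
division ring $\Delta$ in which any finitely many elements have a common left
denominator and a common right denominator \cite[\S\S1.2, 2.1]{MR}. Linear
independence therefore means the same over $D$ and over $\Delta$. Over $\Delta$,
left row rank equals right column rank. Hence a matrix of full row rank has $q$
columns that form a matrix $R_0$ invertible over $\Delta$. In particular,
\begin{equation}
\label{eq:inj}
R_0y=0\ \Longrightarrow\ y=0\qquad(y\in D^q).
\end{equation}

\section{Ghost tasking}
\subsection{Foundations in linear algebra}
\label{sec:foundations}
We need one lemma on matrices and one on operators.

\begin{lemma}[cf.\ \cite{Flanders}]
\label{lem:rank}
Let $T,T':U\to U'$ be linear maps of finite-dimensional $K$-vector spaces. If
$\rank(T+tT')\leq\rank T$ for all integers $t$, then $T'(\ker T)\subseteq\im T$.
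\end{lemma}
\begin{proof}
Suppose that $Tz=0$ and $T'z\notin\im T$. Let $Tb_1,\dots,Tb_\rho$ be a basis of
$\im T$. The $\rho+1$ vectors
\[
(T+tT')b_1,\ \dots,\ (T+tT')b_\rho,\ T'z
\]
are independent at $t=0$. One of their minors of size $\rho+1$ is thus a nonzero
polynomial in $t$, so they are independent for some integer $t\neq0$. They all lie
in the image of $T+tT'$, because $T'z=(T+tT')(z/t)$. This contradicts the
hypothesis.
\end{proof}

\begin{lemma}
\label{lem:comm}
If $0\neq a\in D_r$, then $1=\sum_iu_iav_i$ for finitely many $u_i,v_i\in D_r$.
\end{lemma}
\begin{proof}
The map $b\mapsto bx_l-x_lb$ differentiates the normal form of $b$ with respect to
$\partial_l$. In case (P), the map $b\mapsto\partial_lb-b\partial_l$
differentiates it with respect to $x_l$. Let $\partial^\alpha x^\beta c$ be a
nonzero term of $a$ of highest degree. Apply the first map $\alpha_l$ times for
each $l$, and then the second map $\beta_l$ times for each $l$. All other terms
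vanish, and what remains is $\alpha!\,\beta!\,c\in K\setminus\{0\}$. Expanding the
commutators writes this element as a sum of terms
\begin{equation}
\label{eq:terms}
\pm\,\partial^{\beta'}x^{\alpha'}\;a\;x^{\alpha-\alpha'}\partial^{\beta-\beta'},
\qquad \alpha'\leq\alpha,\quad\beta'\leq\beta .
\end{equation}
The outer factors lie in $D_r$. Now divide by $\alpha!\,\beta!\,c$ on the right.
\end{proof}

The next statement contains \cite[Theorem~3.2]{MAR}. It has one ghost task in
place of at most two, and does not need the hypothesis that $R$ is not
parametrizable.

\begin{theorem}[Ghost tasking]
\label{th:GT}
Let $D$ be as in (P) or (F), and let $R\in D^{q\times p}$ have full row rank.
There is a column $\Lambda\in D^q$ such that
$P=\begin{pmatrix}R&-\Lambda\end{pmatrix}$ has a right inverse
$S\in D^{(p+1)\times q}$. With $Q=\mathbb I_{p+1}-SP$, the following hold.
\begin{enumerate}
\item[(1)] The module $E=D^{1\times(p+1)}/(D^{1\times q}P)$ is stably free, and
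the class of $\Lambda$ generates $\mathrm{ext}^1_D(M,D)\cong D^q/(RD^p)$.
\item[(2)] $Q$ parametrizes $P$ over every function space.
\item[(3)] Suppose that the coefficients of $P$ and $Q$ are real functions without
poles on an open set $\mathcal X\subseteq\mathbb R^n$. Let
$g\sim\mathcal{GP}(0,k_0)$ have $p+1$ components and smooth realizations on
$\mathcal X$. Then
\[
\eta=Qg\sim\mathcal{GP}\bigl(0,\;Q(x)\,k_0(x,x')\,Q^T(x')\bigr),
\]
where $Q^T(x')$ acts on the second argument, and every realization solves
$P\eta=0$.
\item[(4)] The solutions $\eta=(\xi,\xi_{GT})^T$ of $P\eta=0$ with $\xi_{GT}=0$
are exactly the vectors $(\xi,0)^T$ with $R\xi=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Choice of $\Lambda$.} Take $R_0$ as in \eqref{eq:inj}, with entries in
$D_\delta$. As polynomials in $r$, the function $h(r)$ has degree $\nu$ and
$h(2r)-h(2r-\delta)$ has smaller degree. So we can fix $r\geq\delta$ with
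\begin{equation}
\label{eq:count}
q\,h(2r-\delta)+h(r)>q\,h(2r).
\end{equation}
For $\Lambda\in D_r^q$ consider the $K$-linear map
\[
T_\Lambda:\ D_{2r-\delta}^q\oplus D_r\longrightarrow D_{2r}^q,
\qquad (y,b)\longmapsto R_0y-\Lambda b .
\]
Choose $\Lambda\in D_r^q$ so that the rank of $T_\Lambda$ is as large as possible.

\emph{The right inverse.} By \eqref{eq:count}, the kernel of $T_\Lambda$ contains
a nonzero pair $(y_0,a)$, and $a\neq0$ by \eqref{eq:inj}. For $V\in D_r^q$ and
$t\in\mathbb Z$ we have $T_{\Lambda+tV}=T_\Lambda+tT'$, where $T'(y,b)=-Vb$.
Lemma~\ref{lem:rank} therefore gives
\[
Va\in\im T_\Lambda\subseteq PD^{p+1}\qquad\text{for every }V\in D_r^q .
\]
Write $1=\sum_iu_iav_i$ as in Lemma~\ref{lem:comm}. The columns $e_ju_i$ lie in
$D_r^q$, and $PD^{p+1}$ is a right $D$-module. Hence
\begin{equation}
\label{eq:unit}
e_j=\sum_i\bigl((e_ju_i)\,a\bigr)v_i\ \in\ PD^{p+1}\qquad(j=1,\dots,q).
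\end{equation}
Preimages of $e_1,\dots,e_q$ form the columns of a matrix $S$ with
$PS=\mathbb I_q$. The four assertions are formal consequences of this identity.

(1) The map $\lambda\mapsto\lambda P$ is split by $\mu\mapsto\mu S$, so
$E\oplus D^{1\times q}\cong D^{1\times(p+1)}$. Full row rank means that
$0\to D^{1\times q}\to D^{1\times p}\to M\to0$ is a free resolution. Dualizing it
gives $\mathrm{ext}^1_D(M,D)\cong D^q/(RD^p)$, and \eqref{eq:unit} says that
$D^q=RD^p+\Lambda D$.

(2) We have $PQ=P-PSP=0$. Conversely, $P\eta=0$ implies $\eta=Q\eta$.

(3) Each realization satisfies $P\eta=(PQ)g=0$. A partial derivative of $g$ is a
pathwise limit of difference quotients. These are jointly Gaussian, so they also
converge in mean square. The derivative is thus centred and jointly Gaussian with
$g$, and its covariances are the corresponding derivatives of $k_0$. Iterating
this gives the law of $Qg$.

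(4) This follows from $P\eta=R\xi-\Lambda\xi_{GT}$.
\end{proof}

Parts (2) and (3) use only finitely many derivatives, so they also apply to
functions with sufficiently many continuous derivatives. If $R$ is not
parametrizable, at least one ghost task is needed, so the number one is optimal.

\subsection{Properties of the construction}
\label{sec:properties}
Nothing in this section is needed for Theorem~\ref{th:GT}.

\paragraph{Choosing $\Lambda$ at random}
Outside the holonomic case, the columns in \cite{MAR} are found by trying
candidates of low degree. The proof above shows that a random trial of bounded
degree succeeds. Let $\mathcal U_r$ consist of the monomials
$\partial^\beta x^\alpha$ with $|\alpha|+|\beta|\leq r$ in case (P), and of the
monomials $x^\alpha$ with $|\alpha|\leq r$ in case (F).

\begin{proposition}
\label{prop:random}
Let $R\in D^{q\times p}$ have full row rank and entries in $D_\delta$, where
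$\delta\geq1$. Put $r=2^{\nu-1}\nu q\delta$ and
\[
\Lambda=\sum_{j=1}^q\sum_{u\in\mathcal U_r}\lambda_{j,u}\,e_ju,
\]
with the integers $\lambda_{j,u}$ drawn independently and uniformly from
$\{1,\dots,B\}$. With probability at least $1-h(r)/B$, the matrix
$\begin{pmatrix}R&-\Lambda\end{pmatrix}$ has a right inverse with entries in
$D_{3r}$.
\end{proposition}
\begin{proof}
This value of $r$ satisfies \eqref{eq:count}, since
\[
q\bigl(h(2r)-h(2r-\delta)\bigr)\leq q\delta\binom{2r+\nu-1}{\nu-1}
\leq2^{\nu-1}q\delta\binom{r+\nu-1}{\nu-1}=\frac{r}{r+\nu}\,h(r).
\]
Call a column \emph{integral} if it has the displayed form with arbitrary integers
$\lambda_{j,u}$. By \eqref{eq:terms}, the $u_i$ of Lemma~\ref{lem:comm} can be
taken in $\mathcal U_r$. To obtain \eqref{eq:unit}, we only had to compare
$\Lambda$ with the columns $\Lambda+te_ju_i$ for $t\in\mathbb Z$. So
\eqref{eq:unit} holds for every integral $\Lambda$ that maximizes
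$\rank T_\Lambda$ among integral columns. Each $e_ju_ia$ then has a preimage with
entries in $D_{2r}$. As $v_i\in D_r$, we obtain $S$ with entries in $D_{3r}$.

Let $\rho$ be this maximal rank. Some minor of $T_\Lambda$ of size $\rho$ is a
nonzero polynomial over $K$ in the $\lambda_{j,u}$. Its degree is at most $h(r)$,
because only $h(r)$ columns of the matrix of $T_\Lambda$ depend on these
variables, and they do so linearly. By the Schwartz--Zippel lemma \cite{Schwartz},
a nonzero polynomial of degree at most $h(r)$ vanishes with probability at most
$h(r)/B$ when its variables are drawn independently and uniformly from a set of
size $B$.
\end{proof}

Thus $S$ can be found by solving a finite linear system over $K$. In case (F) the
column $\Lambda$ consists of integer polynomials and contains no derivatives.

\paragraph{Recovering Stafford's statements}
Let a right module be generated by $w_1,\dots,w_q$, where $w_jd_j=0$ and
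$d_j\neq0$. It is a quotient of $D^q/(RD^q)$ for
$R=\mathrm{diag}(d_1,\dots,d_q)$, so it is cyclic by Theorem~\ref{th:GT}. In
particular, every finitely generated torsion right $D$-module is cyclic.

Stafford's conjecture in its original form, proved for case (P) in \cite{AMP},
says that for every $d\neq0$ there is an $f$ with $D=dD+fdD$. To obtain it, take
$R=\mathrm{diag}(d,d)$ and maximize $\rank T_\Lambda$ only over the columns
$\Lambda=(1,f)^T$ with $f\in D_r$. The perturbations $V=e_2u_i$ remain available,
so \eqref{eq:unit} holds for $j=2$. This means that $dy_1-b=0$ and $dy_2-fb=1$ for
some $y_1,y_2,b\in D$. Hence $1=dy_2-fdy_1$.

\paragraph{The number of latent functions}
The matrix $Q$ has $p+1$ columns, but $p-q+2$ columns suffice, which is the count
given in \cite{MAR} for two ghost tasks. Indeed, the kernel of $P$ over $\Delta$
has dimension $p-q+1$. So a maximal independent set of columns of $Q$ has at most
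$p-q+1$ members. Modulo the right module they generate, every other column of $Q$
is torsion. By the preceding paragraph, one further column generates the quotient
of $QD^{p+1}$ by that module. We obtain a matrix $Q'$ with at most $p-q+2$ columns
such that $PQ'=0$ and $Q=Q'X$ for some matrix $X$ over $D$. Then $Q'$ also
parametrizes $P$ over every function space.

\section{Discussion and Comparison}
\label{sec:discussion}
\subsection{Limitations}
The bound in Proposition~\ref{prop:random} is exponential in the number of
variables and far larger than examples require. For the coupled transport system
of \cite[Section~4.2]{MAR} it gives $r=128$, whereas a column of degree one is
reported there. In computations one should raise the degree gradually. Physical
parameters may be fixed or adjoined to $K$. In the second case $S$ and $Q$ are
valid for generic parameter values. In case (F), they may also have poles where
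$R$ has none. As in \cite{MAR}, the theorem concerns a ghost task that vanishes
everywhere, and gives no error estimate for conditioning at finitely many points.

\subsection{Comparison of proofs}
The proof in \cite{MAR} is brief because it quotes Stafford's theorem. The proof
of that theorem replaces three generators of an ideal by two, through an induction
on the variables that passes through partial quotient rings of the Weyl algebra
(see \cite[Section~3]{Bellamy} and \cite{HS,Leykin}). Further arguments lead from
ideals to torsion modules and to Laurent series coefficients
\cite{Stafford,CL,QR}.

The proof in \cite[Sections~3--6]{AMP} shows that a characteristic variety is
empty. It uses a symplectic normal form, a comparison of lengths of localized
modules, Gabber's involutivity theorem and conormal directions at infinity. In
return it gives an explicit $f$, a power of a linear form, which our argument does
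not provide. Section~7 of \cite{AMP} also states extensions to smooth affine
varieties and to simple filtered algebras. We have not examined that section, and
the comparison here is with the main proof of that paper.

The proof of Theorem~\ref{th:GT} has no induction on variables or generators and
no geometry. From ring theory it takes only the normal form of an operator and the
equality of row and column rank. It works because one value of $r$ serves two
purposes. For large $r$, every column $\Lambda$ of degree at most $r$ satisfies a
relation $\Lambda a\in RD^p$ with $a\neq0$ of degree at most $r$. Perturbations of
$\Lambda$ of degree at most $r$ are then enough to reduce $a$ to a nonzero scalar.

\section{Conclusion}
A linear system of full row rank with polynomial, rational or meromorphic
coefficients becomes right invertible, and hence parametrizable, once a single
suitable column is appended. Any column that maximizes the rank of one finite
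matrix is suitable. This gives ghost tasking an elementary foundation and reduces
the construction of $\Lambda$ and $Q$ to linear algebra over $K$.

\appendix
\section{Ordinary differential operators with power series coefficients}
\label{app:series}
Let $\mathcal O$ be the ring of formal power series in one variable $x$ over a
field $k$ of characteristic zero, or of convergent power series over
$k=\mathbb R$ or $\mathbb C$. The ring $D=\mathcal O\langle\partial\rangle$ is not
named in \cite[Theorem~3.2]{MAR}, but it belongs to the standing conventions of
that paper. Theorem~\ref{th:GT} holds for it too, by the classical finite length
argument attributed to Stafford (see \cite{Leykin} and
\cite[Chapter~10]{Coutinho}). We include the argument for completeness.

It suffices to show that $N=D^q/(RD^p)$ is cyclic. A column $\Lambda$ representing
a generator then gives $PD^{p+1}=D^q$, and (1)--(4) follow as before. The ring $D$
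is again a Noetherian domain, so $R_0$ exists. Clearing denominators in
$R_0^{-1}V$ for $V\in D^q$ shows that every element of $N$ is torsion. In
particular, $N$ is a quotient of $\bigoplus_jD/d_jD$ with all $d_j\neq0$.

\emph{$N$ has finite length.} For a nonzero right ideal $I$, let $I_j$ be the set
of $c\in\mathcal O$ such that $I$ contains an operator
$\partial^jc+(\text{lower order})$. The $I_j$ form an ascending chain of ideals of
$\mathcal O$. Let $\mu(I)$ be the least $j$ with $I_j\neq0$, and define
$\sigma(I)$ by $I_j=x^{\sigma(I)}\mathcal O$ for large $j$. Neither number
increases when $I$ grows. If $I\subseteq J$ have the same $\mu$ and $\sigma$, then
$\dim_kJ/I=\sum_j\dim_kJ_j/I_j$ is finite. The identity map of $J/I$ is a
commutator of the actions of $x$ and $\partial$, so taking traces gives $J=I$.
Hence $D/I$ has length at most $\mu(I)+\sigma(I)$, and $N$ has finite length.

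\emph{A torsion module $N$ of finite length is cyclic.} For $d\neq0$, commutators
with $x$ reduce $d$ to a nonzero element of $\mathcal O$, and commutators with
$\partial$ reduce that element to a unit. So $DdD=D$. Now let $N\neq0$ and let $L$
be a simple submodule. By induction on the length, $N=wD+L$ for some $w$. Choose
$d\neq0$ with $wd=0$. Since $DdD=D$, some $v\in L$ has $vd\neq0$. The module
$(w+v)D$ contains $vd$, hence $L$, hence $w$. It therefore equals $N$. \qed

\end{document}
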